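# Distribution-Optimal Persistent Rank Sketching on Random Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *persistent sketch* summarizes a stream so that any past time window can still be queried. Wei, Luo, Yi, Du and Wen showed that when $m$ updates are drawn independently from a distribution $P$ on $[n]$, about $m/\Delta^2$ words suffice for point queries with error $\varepsilon\cdot(\text{window length})+\Delta$. We ask how far this bound extends to *rank queries*, which underlie range counts and quantiles.

We show that the optimal expected space is $\Theta(\Phi\,m/\Delta^2)$ bits, where $\Phi$ is the value of an explicit convex program on a tree built from $P$. For the uniform distribution, $\Phi=\Theta(L^2\min\{L,\log\frac1\delta\})$, where $L=\lceil\log\min\{n,1/\varepsilon\}\rceil$ and $\delta$ is the failure probability. For skewed distributions, $\Phi$ can be a constant. The lower bound applies to every data structure, and a one-pass sketch matches it without knowing $P$.

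The result assumes that no element has probability above $0.9$, that $\varepsilon$ and $\delta$ are below a small constant (either may be zero), that $C\log n\le\Delta\le\varepsilon^{-0.9}$ for a constant $C$, and that $m$ exceeds a fixed polynomial in $2^L\Delta$. The failure probability is per query, over both the stream and the sketch.

## 1. INTRODUCTION

A random past is cheaper to remember than an arbitrary one. An adversary can force us to record a counter once every $\Delta$ updates, but a counter driven by independent updates stays within $\Delta$ of a straight line for about $\Delta^2$ of them. Wei et al. [15] used this fact to make the Count-Min Sketch persistent in $O((m/\Delta^2+1/\varepsilon)\log\frac1\delta)$ expected words.

One motivation they give for point queries is that range queries can be assembled from them. The usual assembly, through dyadic ranges, multiplies the space by $\log^3 n$. It is natural to suspect that this factor is an artifact of the reduction.

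In this paper, we determine how much of the factor is real. For uniform data and answers that must always meet the error bound, no data structure avoids it. If occasional failures are allowed, exactly one logarithm can be saved. For other data, the factor depends on the probabilities of the elements and also on their order, and we give one formula that covers these cases.

### 1.1 Related Work

*Persistent sketches.* The model is due to Wei et al. [15] and was developed further in [10, 17]. Tao et al. [12] studied quantile summaries for the past versions of a data set. Ephemeral rank sketches are studied in [2, 14], and the idea of letting the errors of different dyadic levels cancel appears in [14]. For a single random walk, piecewise-linear approximation is now understood down to the leading constant [3, 4, 6]. Those results concern one counter and one form of representation.

*Approximate range counting.* A window rank query counts points in a rectangle of the time–value plane. For $m$ worst-case points on an $m\times m$ grid and error $\Delta$ on all rectangles, Wei and Yi [16] proved the tight bound $\Theta(\frac m\Delta(\log^2\frac m\Delta+\log m))$ bits. Their hard instances are specially constructed, and the bound does not hold for random data.

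*The Brownian sheet.* The Gaussian analogue of a uniform stream is the Brownian sheet. Its small ball exponent at radius $r$ is of order $r^{-2}\log^3\frac1r$ in the supremum norm [1, 11] and $r^{-2}\log^2\frac1r$ in $L_2$ [5]. These results anticipate the exponents 3 and 2 in our uniform case. We borrow the Riesz product method, used for discrepancy by Halász [7] and for Talagrand's inequality by Temlyakov [13]. Our contribution is to adapt the product to a general distribution and failure probability, and to apply it to the discrete stream down to $\Delta=\Theta(\log n)$. We know of no earlier tight bound for persistent rank queries on random streams.

### 1.2 Preliminaries

In the *random stream model*, the updates $X_1,\dots,X_m$ are independent samples from $P=(p_1,\dots,p_n)$. We call $F_i=p_1+\dots+p_i$, for $0\le i\le n$, the *cut points* of $P$.

A *dyadic interval* of depth $j$ is a subinterval $[a2^{-j},(a+1)2^{-j})$ of $[0,1]$. The last interval of each depth also contains 1. We write $|I|$ for the length of $I$. The tree $T_d(P)$ consists of the dyadic intervals of depth less than $d$ that contain a cut point. The *path* of a cut point is the set of nodes containing it. Logarithms are binary.

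### 1.3 Problem Formulation

A *historical window rank query* $(s,t,i)$ asks for the number of times $u\in(s,t]$ with $X_u\le i$. A range count is the difference of two such queries.

A sketch is *accurate for $P$* if, for every fixed query, its error is at most $\varepsilon(t-s)+\Delta$ with probability at least $1-\delta$. The probability is over the stream and the sketch's coins. The *size* of a sketch is the expected number of bits it holds after $m$ updates. Put

$$N=\min\{n,1/\varepsilon\},\qquad L=\lceil\log N\rceil,\qquad \lambda=\lceil\ln(1/\delta)\rceil,$$

with $1/0=\infty$. For a small absolute constant $c_0>0$ and a large one $C_0$, we assume

$$\max_i p_i\le0.9,\qquad 0\le\varepsilon,\delta\le c_0,\qquad C_0\log n\le\Delta\le\varepsilon^{-0.9},\qquad m\ge(N\Delta)^{C_0}.\tag{1}$$

An upper limit on $\Delta$ is natural. Once $\Delta\ge1/\varepsilon$, the permitted error exceeds the typical fluctuation $\sqrt{t-s}$ in every window.

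### 1.4 Our Results

For a nonnegative vector $b$, let

$$\|b\|_{(\lambda)}=\max\Big\{\sum_j a_jb_j:\ 0\le a_j\le1,\ \sum_ja_j^2\le\lambda\Big\}.$$

This is the $\ell_2$ norm for $\lambda=1$ and the $\ell_1$ norm for $\lambda=\infty$. Montgomery-Smith [9] showed that it governs the tails of sums with random signs. We assign an error budget $b_I>0$ to each node and define

$$\Phi_\lambda^d(P)=\min\Big\{\sum_{I\in T_d(P)}\frac{|I|}{b_I^2}:\ \|(b_I)_{I\in\pi}\|_{(\lambda)}\le1\text{ for every path }\pi\Big\}.\tag{2}$$

Our main result is that, under (1), the minimum size of a sketch accurate for $P$ is

$$\Theta\Big(\frac m{\Delta^2}\,\Phi_\lambda^L(P)\Big)\text{ bits},$$

with absolute implied constants.

*Upper bound.* The sketch makes one pass and does not know $P$. When $\delta=0$, it meets the error bound for every query on every stream, random or not.

*Lower bound.* The bound holds even if the sketch knows $P$, sees the whole stream at once, and has free shared randomness. It therefore also applies under the stronger convention of [15], which bounds the failure probability on each fixed stream.

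### 1.5 An Illustrating Example

Suppose a server logs response sizes, and we later ask how many responses in some period were below a given size. Table 1 gives the optimal space for $\varepsilon=0$ and large $n$, in units of $m/\Delta^2$ bits.

| Distribution | $\delta=0$ | small constant $\delta$ |
|---|---|---|
| Uniform | $\Theta(\log^3n)$ | $\Theta(\log^2n)$ |
| Zipf with exponent 1, in any order | $\Theta(\log^3n)$ | $\Theta(\log^2n)$ |
| Zipf with a fixed exponent in $(1,3]$, in any order | $\Theta(1)$ | $\Theta(1)$ |

**Table 1: The cost of rank queries under (1).**

For uniform data with $\delta=0$ and $\Delta=C_0\log n$, the space is $\Theta(m\log n)$ bits, the same order as the raw stream. For the Zipf distribution of exponent 3 used in the experiments of [15], there is no logarithmic overhead.

## 2. A BASELINE SOLUTION

Keep a counter for each dyadic range of $[n]$ and approximate its history by a piecewise-linear function. A rank is a sum of $O(\log n)$ counters, so each counter gets tolerance $\Theta(\Delta/\log n)$. By the analysis in [15], each level produces $O(m\log^2n/\Delta^2)$ expected segments, besides one per counter. On long streams the total is $O(m\log^3n/\Delta^2)$ words.

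This solution has three sources of waste. Its tree and tolerances ignore $P$. It assumes that the errors of all levels point the same way. Finally, it spends whole words on each segment. The next section removes all three, and Section 4 shows that only a constant factor then remains.

## 3. BUDGETED PERSISTENT SKETCH

We describe a sketch with error $\varepsilon(t-s)+O(\Delta)$ for $\log n\le\Delta\le1/\varepsilon$. Dividing $\Delta$ by a constant gives the stated theorems.

### 3.1 Tracking Haar Counters

Let $h_I$ be $+1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. Put $\Lambda_I(x)=|I|^{-1}\int_0^xh_I\in[0,\frac12]$. The Haar expansion to depth $d$ is

$$\mathbf 1[z<x]=x+\sum_{I\ni x,\ \mathrm{depth}(I)<d}\Lambda_I(x)h_I(z)+\rho_x(z).\tag{3}$$

The remainder $\rho_x$ vanishes outside the depth-$d$ interval containing $x$. Inside it, $\rho_x(z)$ is $\mathbf 1[z<x]$ minus its average over that interval.

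For a block $U_1,\dots,U_B\in[0,1)$, with $B$ a power of two, define the counter $W_I(t)=\sum_{u\le t}h_I(U_u)$. We *track* it with an integer tolerance $\Delta_I\ge1$ as follows. Starting from $(0,B]$, halve a piece $(a,a+\tau]$ whenever $|W_I(t)-W_I(a)|>\Delta_I$ somewhere in it. On each final piece, let $\hat W_I$ be $W_I(a)$ rounded toward zero to a multiple of $\Delta_I$. We store the splitting tree and the differences between successive rounded values. This takes $O(1)$ bits per piece.

LEMMA 3.1. *Fix $t$ and $x$, and let $E=\sum_I\Lambda_I(x)(\hat W_I(t)-W_I(t))$, over the intervals in (3). Then $|E|\le\sum_I\Delta_I$. If the first $d$ binary digits of all the $U_u$ are independent and uniform, then:*

1. *tracking $W_I$ takes $O(1+B|I|/\Delta_I^2)$ expected bits;*
2. *$\mathrm E[E^2]\le\sum_I\Delta_I^2$;*
3. *$\Pr[|E|>4\|(\Delta_I)_I\|_{(\lambda)}]\le2\exp(-9\lambda/2)$ for finite $\lambda$.*

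### 3.2 The Sketch

Set $D=\lceil3\log(N\Delta)\rceil$, $B=2^{3D}$ and $\eta=2^{-10D}$. We call the dyadic intervals of depth $D$ *cells*.

**Training.** Store the first $2^{21D}$ updates exactly. Let $\hat P$ be their empirical distribution, mixed with weight $\eta$ of the uniform distribution, and let $\hat F_i$ be its cut points. Solve (2) on $T_D(\hat P)$ and set $\Delta_I=\lceil b_I\Delta\rceil$.

**Update.** For each later update $X_u=i$, draw $U_u$ uniformly from $[\hat F_{i-1},\hat F_i)$. Buffer $X_u$ and the cell of $U_u$. After each block of $B$ updates, store the tracked counter and its exact block total for every node of $T_D(\hat P)$.

We also store certain *exceptions*, each with its element, cell and position in the block. If $N=n$, an update is an exception when its cell contains a cut point of $\hat P$. Otherwise, it is an exception when its cell was also hit fewer than $1/\varepsilon$ steps earlier.

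**Historical window rank query.** Count the training part of the window exactly. For the rest, put $x=\hat F_i$, so that $X_u\le i$ exactly when $U_u<x$, and sum (3) over the window. Obtain the counter values at $s$ and $t$ from the block totals and the tracked counters, or from the buffer. Add $\rho_x(U_u)$ for the exceptions only.

### 3.3 Analysis

**Error guarantees.**

THEOREM 3.2. *Under (1), the sketch is accurate for $P$. If $\delta=0$, every answer on every stream has error at most $\varepsilon(t-s)+\Delta$.*

**Space complexity.**

THEOREM 3.3. *Under (1), the size of the sketch, including its buffers, is $O(m\,\Phi^L_\lambda(P)/\Delta^2)$ bits.*

The buffers have size polynomial in $N\Delta$. We have not optimized this polynomial or the running time.

## 4. LOWER BOUND

THEOREM 4.1. *Under (1), every sketch accurate for $P$ has size $\Omega(m\,\Phi^L_\lambda(P)/\Delta^2)$ bits.*

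We outline the argument here and give the proof in the appendix. Draw two streams that are conditionally independent given the sketch. Their ranks must nearly agree. However, if the sketch is small, their local fluctuations are almost uncorrelated at most nodes, on the time scale $(b_I\Delta)^2/|I|$.

One node typically contributes too little disagreement for a contradiction, so we need queries at which many nodes disagree in the same direction. A Riesz product gives a probability density concentrated on such queries. The dual solution of (2) supplies its base measure and its amplitudes. The constraint $a_j\le1$ keeps the product nonnegative. The constraint $\sum a_j^2\le\lambda$ prevents it from concentrating on the $\delta$ fraction of queries that may fail. Optimality of the budgets separates the time scales along each path, which controls the higher-order terms.

## 5. SKETCH SIZES FOR PARTICULAR DISTRIBUTIONS

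At the two extremes of $\lambda$, the program (2) is solved by one pass up the tree.

PROPOSITION 5.1. *Let $k=3$ if $\lambda=\infty$, and $k=2$ if $\lambda=1$. Then $\Phi^L_\lambda(P)=v([0,1])$, where*

$$v(I)^{1/k}=|I|^{1/k}+\Big(\sum_{J\text{ child of }I}v(J)\Big)^{1/k}.$$

*For finite $\lambda$, we have $\Phi_1^L\le\Phi_\lambda^L\le\lambda\Phi_1^L$.*

PROPOSITION 5.2. *Every $P$ has $\Phi^L_\lambda(P)\le L^2\min\{L,\lambda\}$, with equality for the uniform distribution. The entries of Table 1 hold.*

No function of the probabilities alone, such as an entropy, determines the space up to a constant factor.

PROPOSITION 5.3. *Let $\varepsilon=\delta=0$. For infinitely many $n$, there is a distribution with $\Phi^L_\infty=\Omega((\log\log n)^3)$ whose sorted rearrangement has $\Phi^L_\infty=O(\log\log n)$.*

## 6. CONCLUSION

Under (1), we have determined the space needed for persistent rank queries on random streams, up to a constant factor for each distribution. If the failure probability must instead be bounded on each fixed stream, our bounds still match for $\delta\le1/N$. In that range $\lambda=\Omega(L)$, so $\Phi^L_\lambda=\Theta(\Phi^L_\infty)$ and the zero-failure sketch is optimal. For larger $\delta$ under that convention, we have not proved a matching upper bound.

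# APPENDIX

## A. DETAILED PROOFS

### A.1 Properties of the Program

We omit the subscript $\lambda$ in this subsection.

LEMMA A.1.

1. *$1\le\Phi^d\le\Phi^{d+1}$ and $\Phi^{2d}\le8\Phi^d$.*
2. *If $d\ge\log n$, then $\Phi^{d'}=O(\Phi^d)$ for all $d'$.*
3. *If $|\hat F_i-F_i|\le2^{-d}$ for all $i$, then $\Phi^d(\hat P)\le3\Phi^d(P)$.*

PROOF. (1) Feasible budgets are at most 1, so the root costs at least 1. They remain feasible when the tree is truncated. To double the depth, give each node of depth $d+j$ the budget of its ancestor of depth $j$. The cost and the path norms at most double. Now halve all budgets.

(2) Give budget $2^{-j/4}$ to the nodes of depth $d+j$. There are at most $n+1$ of them, with total length at most $2^{1-j}$. This adds $O(1)$ to the cost and to each path norm. Now rescale.

(3) Give each node of $T_d(\hat P)$ the least optimal budget among the equal or adjacent nodes of the same depth in $T_d(P)$. The budgets on the path of $\hat F_i$ are then at most those on the path of $F_i$. Each original node is charged at most three times. □

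### A.2 Proof of Lemma 3.1

We have $|\hat W_I-W_I|\le2\Delta_I$ and $\Lambda_I\le\frac12$. Thus the term of $I$ in $E$ is at most $\Delta_I$ in absolute value.

For item 1, consider a piece of length $\tau$ and put $\nu=\tau|I|$. The increment of $W_I$ over the piece has fourth moment at most $3\nu^2+\nu$. If $\nu\ge1$, Doob's inequality bounds the splitting probability by $4\nu^2/\Delta_I^4$. If $\nu<1$, a split needs at least $\Delta_I+1\ge2$ nonzero steps. This has probability at most $\nu^2/(\Delta_I+1)!=O(\nu^2/\Delta_I^4)$. Summing over powers of two $\tau$, the expected number of splits is

$$O\Big(\sum_\tau\frac B\tau\min\Big\{1,\frac{\tau^2|I|^2}{\Delta_I^4}\Big\}\Big)=O\Big(\frac{B|I|}{\Delta_I^2}\Big).$$

Next, reveal the digits of all the $U_u$ one position at a time. If $I$ has depth $j$, then given the first $j$ digits, the nonzero steps of $W_I$ are fair signs. Negating $W_I$ negates $\hat W_I$. So the terms of $E$ are martingale differences, which gives item 2.

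For item 3, let $Z=\|(\Delta_I)_I\|_{(\lambda)}$. The $\lambda$ largest tolerances sum to at most $Z$. If others remain, let $q$ be their vector; its entries are at most $Z/\lambda$. We claim that $\sqrt\lambda\|q\|_2\le Z$. Otherwise $a=\sqrt\lambda\,q/\|q\|_2$ would be admissible in the definition of $Z$ and would give a value above $Z$. By Azuma's inequality, the sum of the remaining terms exceeds $3Z$ in absolute value with probability at most $2\exp(-9\lambda/2)$. □

### A.3 Proof of Theorems 3.2 and 3.3

*Training.* The Dvoretzky–Kiefer–Wolfowitz inequality [8] says that the empirical distribution function of $k$ samples has uniform error above $\eta$ with probability at most $2\exp(-2k\eta^2)$. Hence, except with probability $2^{-4D}$, we have $\max_i|\hat F_i-F_i|\le2\eta$. Call the training *good* in this case.

Given the training, the distribution function of $U_u$ equals $F_i$ at $\hat F_i$ and is linear in between. After good training, each cell therefore has probability within $4\eta$ of $2^{-D}$. The cell sequence of a block is then within total variation distance $2\eta B2^D=2^{1-6D}$ of a uniform sequence. So, except with probability $2^{-3D}$, the training is good and a given block agrees with a coupled uniform block.

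*Error.* If $N=n$, all remainders are known. Otherwise, the non-exceptions in one cell are at least $1/\varepsilon$ steps apart. The omitted remainders thus total at most $\varepsilon(t-s)+1$ in absolute value.

The only other errors are two terms of the form $E$, one for each endpoint. On each path, $\|(\Delta_I)_I\|_{(\lambda)}\le\Delta+D=O(\Delta)$. If $\lambda\ge D$, this norm is the $\ell_1$ norm, so $|E|=O(\Delta)$ on every stream. If $\lambda<D$, Lemma 3.1 gives $|E|=O(\Delta)$ except with probability

$$2^{-3D}+2\exp(-9\lambda/2)\le\tfrac12\exp(-\lambda)\le\delta/2.$$

This proves Theorem 3.2.

*Space.* After good training, Lemmas 3.1 and A.1(3) bound the expected tracking cost of a uniform block by $O(2^D+B\Phi^D_\lambda(P)/\Delta^2)$. Every block costs $O(2^DB)$ bits in the worst case, so the event of probability $2^{-3D}$ adds $O(B/\Delta^2)$. The block totals cost $O(2^DD)=O(B/\Delta^2)$.

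An update is an exception with probability $O(N2^{-D})=O(\Delta^{-3})$, and then costs $O(D+\log n)=O(\Delta)$ bits. The training data, buffers and clock take $(N\Delta)^{O(1)}+O(\log m)$ bits, which is $O(m/\Delta^2)$ by (1).

Finally, $\Phi^D_\lambda=O(\Phi^L_\lambda)$. If $N=n$, this is Lemma A.1(2). Otherwise $\Delta\le N$, so $D\le8L$ and Lemma A.1(1) applies. □

### A.4 Proof of Theorem 4.1

Let $M$ be the stored string and $\omega$ all the sketch's coins. We write $\mathsf I$ for mutual information. Encoding $M$ by a prefix code gives $H(M)\le2\mathrm E|M|+2$. We will use the standard fact that $\sum_k\mathsf I(Z_k;V)\le\mathsf I((Z_k)_k;V)$ when the $Z_k$ are independent.

Put $\ell=\lceil L/20\rceil$ and $\Phi=\Phi_\lambda^\ell(P)$. By Lemma A.1(1), it suffices to prove $\mathrm E|M|=\Omega(m\Phi/\Delta^2)$.

#### *The case of bounded $\Phi$.*

Since $\max_ip_i\le0.9$, some $F_i$ lies in $[0.05,0.95]$. Cut the stream into windows of length $\lceil C\Delta^2\rceil$. The ranks of $i$ in these windows are independent binomials. For a large constant $C$, each falls in any fixed interval of length $4\Delta$ with probability at most $1/4$.

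Since $\varepsilon\Delta\le c_0^{0.1}$, the sketch locates each rank to within $2\Delta$ with probability at least $3/4$. By data processing, each rank has mutual information $\Omega(1)$ with $(M,\omega)$. Hence $\mathrm E|M|=\Omega(m/\Delta^2)$. From now on we may assume that $\Phi$ exceeds a large absolute constant.

#### *The dual solution.*

Let $b$ be optimal for (2) on $T_\ell(P)$. Put $w_I=|I|/(\Phi b_I^2)$, so that $\sum_Iw_I=1$. Write $I_1,\dots,I_4$ for the quarters of $I$, from left to right.

LEMMA A.2. *There are a probability measure $\mu$ on the cut points, numbers $a_I\in(0,1]$ with $w_I=\mu(I)a_Ib_I$, and a set $\mathcal S$ of nodes, such that:*

1. *$\sum_{I\in\mathcal S}w_I\ge1/5$, and all depths in $\mathcal S$ are congruent modulo 3;*
2. *$b_J^2/|J|\ge2b_I^2/|I|$ whenever $J\subsetneq I$ are both in $\mathcal S$;*
3. *every $I\in\mathcal S$ has $b_I\Delta\ge1/8$ and $\mu(I_2),\mu(I_4)\ge\mu(I)/8$;*
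4. *$\sum_{I\in\mathcal S,\,I\ni x}a_I^2\le8\lambda$ for every $x$.*

PROOF. For a cut point $x$, let $\mathcal A_x$ be the set of vectors $\alpha$ supported on its path with $0\le\alpha_I\le1$ and $\sum\alpha_I^2\le\lambda$. Let $\mathcal A$ be the convex hull of these sets. A budget vector $z$ is feasible exactly when $\alpha\cdot z\le1$ for all $\alpha\in\mathcal A$.

Put $y_I=|I|/(\Phi b_I^3)$, so that $y\cdot b=1$. We claim that $y\in\mathcal A$. The set $\mathcal A$ is compact, convex, and closed under decreasing coordinates toward zero. If $y\notin\mathcal A$, separation therefore gives $z\ge0$ with $\max_{\mathcal A}\alpha\cdot z=1<y\cdot z$. The gradient of the cost at $b$ is $-2\Phi y$, so moving $b$ toward $z$ lowers the cost, a contradiction.

Thus $y=\mathrm E\alpha$ for a random pair $(x,\alpha)$ with $\alpha\in\mathcal A_x$. Let $\mu$ be the law of $x$, and let $a_I=\mathrm E[\alpha_I\mid x\in I]$. Then $y_I=\mu(I)a_I$, which gives the formula for $w_I$.

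Since $y\cdot b=1$, we have $\alpha\cdot b=1$ almost surely. Suppose $J\subset I$ and $b_J<b_I$. Then $\alpha_J\le\alpha_I$ almost surely, because otherwise swapping these coordinates would give a value above 1. So $y_J\le y_I$. This inequality is immediate when $b_J\ge b_I$. In both cases,

$$b_J^2/|J|\ge(|I|/|J|)^{1/3}\,b_I^2/|I|.$$

This gives item 2 for depths that differ by at least 3.

We now discard three sets of nodes, each of $w$-weight at most $1/8$.

First, discard the nodes with $b_I\Delta<1/8$. Their weight is at most $\sum_I\mu(I)/(8\Delta)=\ell/(8\Delta)\le1/8$.

Second, if $\lambda$ is finite, discard $I$ when $\sum_{J\supseteq I}a_J^2>8\lambda$. By Jensen's inequality, $\mathrm E\sum_{J\ni x}a_J^2\le\mathrm E\sum_J\alpha_J^2\le\lambda$. So $x$ lies in a discarded node with probability at most $1/8$. As $w_I=\mathrm E[\alpha_Ib_I]$ and $\alpha\cdot b=1$, the discarded weight is at most $1/8$.

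Third, discard the *unbalanced* nodes, those with $\min\{\mu(I_2),\mu(I_4)\}<\mu(I)/8$. For any dyadic interval, put $\beta(I)=|I|^{1/3}\mu(I)^{2/3}$. Concavity gives $\sum_{k=1}^4\beta(I_k)\le\beta(I)$. For unbalanced $I$, strict concavity improves the right side to $(1-c)\beta(I)$, with an absolute $c>0$. Telescoping over even and odd depths separately shows that $\beta$ sums to at most $2/c$ over the unbalanced nodes. Moreover,

$$w_I^3=(\mu(I)a_Ib_I)^2\cdot\frac{|I|}{\Phi b_I^2}\le\frac{\beta(I)^3}\Phi.$$

The discarded weight is thus at most $2/(c\,\Phi^{1/3})\le1/8$.

Weight at least $5/8$ remains. Let $\mathcal S$ be its heaviest class of depths modulo 3. □

#### *Two streams with the same sketch.*

Set $K=2^{27}$. We choose a constant $K'\ge K$ below, and $c_0$ and $C_0$ after it. Let $B$ now be the least power of two with $B\ge(K'\Delta)^22^\ell$. By (1), $B\le m$. Since $2^\ell\le4N^{1/20}$, we also have $\varepsilon B\le8K'^2\varepsilon^{0.05}\Delta\le\Delta$.

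Generate the stream from independent uniform $U_u\in[0,1)$, with $X_u=i$ when $F_{i-1}\le U_u<F_i$. Among the $\lfloor m/B\rfloor$ disjoint blocks, some block, relabeled $U=(U_1,\dots,U_B)$, satisfies

$$\mathsf I(U;M,\omega)\le(2B/m)H(M).$$

Define its centered rank function

$$R_U(t,x)=\sum_{u\le t}(\mathbf 1[U_u<x]-x).$$

The sketch may be arbitrarily wrong when it fails, so we supplement it with a coarse summary. Let $M^*$ track the counters of $T_\ell(P)$ on this block, with tolerances $\lceil K'b_I\Delta\rceil$. Since $B|I|\ge(K'b_I\Delta)^2$, Lemma 3.1 gives $H(M^*)=O(B\Phi/(K'\Delta)^2)$.

For each $t$ and cut point $x$, the summary $M^*$ estimates $R_U(t,x)$ through (3) with mean square error $O((K'\Delta)^2)$. For the tracked terms, this follows from Lemma 3.1, because $\sum b_I^2\le1$ on each path and $\ell\le\Delta$. The sum of the remainders has mean zero and variance at most $B2^{-\ell}\le2(K'\Delta)^2$.

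Let $V=(M,\omega,M^*)$, and let $U'$ be a conditionally independent copy of $U$ given $V$. Suppose that $\mathrm E|M|\le c'm\Phi/\Delta^2$. For large $K'$ and small $c'$, we get

$$\mathsf I(U;U')\le\mathsf I(U;V)\le10^{-8}\,\frac{B\Phi}{(K\Delta)^2}.\tag{4}$$

Put $Q=R_U-R_{U'}$. The pairs $(U,V)$ and $(U',V)$ have the same law. Hence, for every $t\le B$ and every cut point $x$,

$$\Pr[|Q(t,x)|>4\Delta]\le2\delta,\qquad \mathrm E[Q(t,x)^2]=O((K'\Delta)^2).\tag{5}$$

We show that (4) and (5) are incompatible.

#### *Local coefficients.*

For $I\in\mathcal S$, let $\tau_I$ be the largest power of two not exceeding $(Kb_I\Delta)^2/|I|$, and put $A_I=\tau_I|I|$. By Lemma A.2 and the choice of $B$, we have $A_I\ge2$, $\tau_I$ divides $B$, and $\tau_J\ge2\tau_I$ for $J\subsetneq I$ in $\mathcal S$. Also,

$$G:=\sum_{I\in\mathcal S}a_I\mu(I)\sqrt{A_I}\ \ge\ \frac{K\Delta}{\sqrt2}\sum_{I\in\mathcal S}w_I\ \ge\ \frac{K\Delta}8.\tag{6}$$

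Partition $\{1,\dots,B\}$ into consecutive intervals of length $\tau_I$, called the *slots* of $I$. For a slot $S$, let $g_S$ be $-1$ on its first half and $+1$ on its second half. Define

$$\varphi_I=\frac{\mu(I)}8\Big(\frac{\mathbf 1_{I_4}}{\mu(I_4)}-\frac{\mathbf 1_{I_2}}{\mu(I_2)}\Big),\qquad \psi_I(z)=\frac1{\mu(I)}\int\varphi_I(x)\mathbf 1[z<x]\,d\mu(x).$$

Then $|\varphi_I|\le1$ and $\int\varphi_I\,d\mu=0$. The function $\psi_I$ takes values in $[0,\frac18]$. It vanishes on $I_1$ and outside $I$, and equals $\frac18$ on $I_3$.

For $J\in\mathcal S$ and a slot $S$ of any node of $\mathcal S$, put

$$c_{J,S}(U)=\frac1{|S|\mu(J)}\sum_{t\in S}g_S(t)\int\varphi_J(x)R_U(t,x)\,d\mu(x)=\sum_{u\in S}\kappa_u\big(\psi_J(U_u)-\mathrm E\psi_J(U_u)\big).$$

Here $\kappa_u=|S|^{-1}\sum_{t\in S,\,t\ge u}g_S(t)$ lies in $[0,\frac12]$ and has average $\frac14$ over $S$. Therefore

$$\mathrm E[c_{J,S}(U)^2]=\mathrm E[c_{J,S}(U')^2]\le|S||J|.\tag{7}$$

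For a slot $S$ of $I$, define

$$Z_{I,S}=\sum_{u\in S}\big(\mathbf 1_{I_3}(U_u)-\mathbf 1_{I_1}(U_u)\big),\qquad \sigma_{I,S}=\operatorname{sign}Z_{I,S}\in\{-1,0,1\}.$$

LEMMA A.3. *Under (4), with averages taken over the slots of $I$,*

$$\sum_{I\in\mathcal S}a_I\mu(I)\operatorname*{avg}_S\mathrm E\big[\sigma_{I,S}\big(c_{I,S}(U)-c_{I,S}(U')\big)\big]\ge G/400.$$

PROOF. We first treat $U$. The sign $\sigma_{I,S}$ has mean zero and is symmetric in the updates of $S$. So we may drop the centering in $c_{I,S}$ and replace each $\kappa_u$ by $\frac14$. Condition on which updates lie in $I_1\cup I_3$ and on the values of all other updates. The sign still has mean zero, and $\sum_{u\in S}\psi_I(U_u)$ is a constant plus $Z_{I,S}/16$. Thus

$$\mathrm E[\sigma_{I,S}c_{I,S}(U)]=\mathrm E|Z_{I,S}|/64.$$

We have $\mathrm EZ_{I,S}^2=A_I/2\ge1$ and $\mathrm EZ_{I,S}^4\le4(A_I/2)^2$. Hölder's inequality gives $\mathrm E|Z_{I,S}|\ge\frac12\sqrt{A_I/2}$. The terms in $U$ therefore total at least $G/200$.

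We next treat $U'$. Let $Y_j$ consist of the first $j$ digits of all the $U_u$. For $I$ of depth $j$, put $\iota_{I,S}=\mathsf I(\sigma_{I,S};U'\mid Y_j)$. Given $Y_j$, the signs at depth $j$ have mean zero. They are also independent, because they use fresh digits of disjoint sets of updates. They are determined by $Y_{j+3}$, so the chain rule gives

$$\sum_{I,S}\iota_{I,S}\le\sum_j\mathsf I(Y_{j+3};U'\mid Y_j)\le\mathsf I(U;U'),$$

where $j$ runs over the depths in $\mathcal S$.

Pinsker's inequality gives $\mathrm E\big[\mathrm E[\sigma_{I,S}\mid U',Y_j]^2\big]\le2\iota_{I,S}$. With (7), this yields $|\mathrm E[\sigma_{I,S}c_{I,S}(U')]|\le\sqrt{2A_I\iota_{I,S}}$. Now use $a_I\mu(I)\sqrt{A_I}\le K\Delta w_I$ and $w_I\tau_I\le(K\Delta)^2/\Phi$. By Cauchy–Schwarz, (4) and (6), the terms in $U'$ total at most

$$K\Delta\Big(2\sum_{I,S}\frac{w_I\tau_I}B\,\iota_{I,S}\Big)^{1/2}\le K\Delta\sqrt{2\cdot10^{-8}}\le\frac{K\Delta}{3200}\le\frac G{400}.\qquad\square$$

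#### *The Riesz product.*

For $t$ in the slot $S$ of $I$, put $r_I(t,x)=\sigma_{I,S}\,g_S(t)\varphi_I(x)$. With $\gamma=1/3200$, define

$$\Psi=\prod_{I\in\mathcal S}(1+\gamma a_Ir_I),\qquad \langle f,f'\rangle=\frac1B\sum_{t=1}^B\int ff'\,d\mu.$$

LEMMA A.4. *Under (4), $\mathrm E\langle Q,\Psi\rangle\ge6\Delta$.*

PROOF. Functions $r_I$ of disjoint nodes have product zero. Grouping the other terms by their largest and smallest nodes gives

$$\Psi=1+\gamma\sum_Ia_Ir_I+\gamma^2\sum_{J\subsetneq I}a_Ia_J\Pi_{I,J},\qquad \Pi_{I,J}=r_Ir_J\prod_{J\subsetneq H\subsetneq I}(1+\gamma a_Hr_H),$$

with all nodes in $\mathcal S$. The constant term contributes zero, since $\mathrm EQ=0$. The linear terms contribute at least $\gamma G/400$ by Lemma A.3.

Suppose $J$ lies $3k$ levels below $I$, and let $S$ be a slot of $I$. The functions $\varphi_I$ and $\varphi_H$ are constant on $J$. The functions $r_J$ and $r_H$ do not depend on $t\in S$, because their slots are at least twice as long as $S$. So, for $t\in S$, the function $\Pi_{I,J}$ is a multiple of $g_S(t)\varphi_J(x)$, with a multiplier of absolute value at most $2^{k-1}$. By (7),

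$$\mathrm E|\langle Q,\Pi_{I,J}\rangle|\le2\cdot2^{k-1}\mu(J)\sqrt{\tau_I|J|}=2^{-k/2}\mu(J)\sqrt{A_I}.$$

For fixed $I$ and $k$, the masses $\mu(J)$ sum to at most $\mu(I)$. The higher-order terms thus total at most $4\gamma^2G=\gamma G/800$ in absolute value. By (6),

$$\mathrm E\langle Q,\Psi\rangle\ge\gamma G/800\ge\gamma K\Delta/6400\ge6\Delta.\qquad\square$$

LEMMA A.5. *For small enough $c_0$, (5) implies $\mathrm E\langle Q,\Psi\rangle\le5\Delta$.*

PROOF. Fix $U$ and $t$. On a node $I\in\mathcal S$, the factors of smaller depth are constant and $r_I$ has $\mu$-mean zero. Integrating from the deepest level upward gives $\int\Psi\,d\mu=1$. Also $\Psi\ge0$. If $\delta=0$, then $|Q|\le4\Delta$ almost surely and we are done.

Otherwise, use $(1+z)^4\le1+4z+11z^2$ for $|z|\le1$. The same integration gives

$$\int\Psi^4\exp\Big(-11\gamma^2\sum_{I\in\mathcal S,\,I\ni x}a_I^2\Big)d\mu(x)\le1.$$

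By Lemma A.2(4), $\int\Psi^4d\mu\le\exp(88\gamma^2\lambda)=O(\delta^{-1/2})$.

Now split according to whether $|Q|\le4\Delta$. On the remaining part, apply Hölder's inequality with exponents $2,4,4$, jointly over $(U,U',t,x)$. By (5),

$$\mathrm E\langle Q,\Psi\rangle\le4\Delta+O(K'\Delta)\cdot(2\delta)^{1/4}\cdot O(\delta^{-1/8}).$$

This is at most $5\Delta$ when $\delta\le c_0$. □

Lemmas A.4 and A.5 contradict each other. Hence $\mathrm E|M|>c'm\Phi/\Delta^2$, and Theorem 4.1 follows. □

### A.5 Proof of Proposition 5.1

Let $v(I)$ be the optimum on the subtree of $I$, and let $v'$ be the sum of the optima of its children. For $\lambda=\infty$, giving $I$ budget $\theta$ leaves $1-\theta$ for each child subtree. So

$$v(I)=\inf_{0<\theta<1}\Big(\frac{|I|}{\theta^2}+\frac{v'}{(1-\theta)^2}\Big)=(|I|^{1/3}+v'^{1/3})^3.$$

For $\lambda=1$, squared budgets add, and $v(I)=\inf_\theta(|I|/\theta+v'/(1-\theta))=(|I|^{1/2}+v'^{1/2})^2$. The last claim follows from $\|b\|_2\le\|b\|_{(\lambda)}\le\sqrt\lambda\|b\|_2$. □

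### A.6 Proof of Proposition 5.2

Equal budgets $(L\min\{L,\lambda\})^{-1/2}$ are feasible and give the upper bound.

Conversely, suppose $z\in[0,1]$ lies in $d=d(z)$ nodes. Taking equal $a_j$ in the norm shows that their budgets sum to at most $\sqrt{d/\min\{d,\lambda\}}$. By convexity, $\sum_{I\ni z}b_I^{-2}\ge d^2\min\{d,\lambda\}$. Integrating,

$$\Phi^L_\lambda(P)\ge\int_0^1d(z)^2\min\{d(z),\lambda\}\,dz.$$

For $z\in[F_{i-1},F_i)$, we have $d(z)\ge\min\{L,\lceil\log(1/p_i)\rceil\}$. This gives equality for the uniform distribution. It also settles Zipf exponent 1, where a constant fraction of the mass has $p_i\le n^{-1/2}$.

For a Zipf exponent $\xi>1$, the elements other than the $k$ heaviest occupy at most $k+1$ subintervals of $[0,1]$, of total length $O(k^{1-\xi})$. So there are $O(k+2^jk^{1-\xi})$ nodes of depth $j$. Taking $k=\lceil2^{j/\xi}\rceil$, their total length is $O(2^{-j(1-1/\xi)})$. The budgets $1/(2(j+1)^2)$ at depth $j$ are feasible and have bounded cost. □

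### A.7 Proof of Proposition 5.3

Put $j_k=3\cdot2^k$, and start with $[0,1)$ *alive*. At stage $k=1,\dots,r$, cut the alive set into dyadic intervals of depth $j_k$. In each aligned group of eight, the first stays alive and the other seven become elements. At stage $r$, all eight become elements. Order the elements from left to right, with probabilities equal to their lengths. Then $8^{1-r}2^{j_r}\le n\le2^{j_r}$, so $r=\Theta(\log\log n)$ and $L\ge j_{r-1}$.

For any probability measure $\mu$, feasibility with $\lambda=\infty$ gives $\sum_I\mu(I)b_I\le1$. Hölder's inequality then gives

$$\Phi^L_\infty\ge\Big(\sum_I|I|^{1/3}\mu(I)^{2/3}\Big)^3.$$

Take $\mu$ uniform on the set alive after stage $r-1$. For $k<r$ and each depth in $[j_{k-1},j_k-3]$, the intervals of positive mass are nodes with $\mu(I)=8^{k-1}|I|$. Each such depth contributes $2^{1-k}$ to the sum, and there are at least $2^{k-1}$ of them. Hence $\Phi^L_\infty\ge(r-1)^3$.

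Now sort the elements by increasing probability. Those from stage $k$ fill at most eight dyadic intervals of length $8^{-k}$. In the subtree of each such interval, use budget $1/j_k$ at depths less than $j_k$, and budget $2^{-i/4}$ at depth $j_k+i$ for $i\ge0$. Each element contains at most two nodes of each depth $j_k+i$, so the subtree costs $O(8^{-k}j_k^3)=O(1)$.

Above these subtrees there are $O(1)$ nodes of each depth $j$, and we give them budget $2^{-j/4}$. All path sums are $O(1)$ and the total cost is $O(r)$. Rescaling gives $\Phi^L_\infty=O(r)$. □
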